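# Finite-dimensional control of linear discrete-time fractional-order systems: exact solvability and near-optimal disturbance gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much is lost when a linear discrete-time fractional-order system, with invertible leading coefficient and bounded additive disturbance, is controlled from a finite window of past states and inputs. An algebraic condition is shown to be necessary and sufficient for driving state and input to an ultimate bound that vanishes with the disturbance. Whenever a causal controller achieves this, so does a linear finite-window controller. Under the same condition, the peak-to-peak gain of any causal controller that tolerates bounded sensor and actuator noise is matched, up to $O(v^{-\min(\alpha,1)})$, by a time-invariant Lipschitz controller with window $v$. The exponent $\alpha$ can be taken as the smallest non-integer order when the system has no rank loss at zero frequency. If, in that case, the disturbance enters without memory, then noise tolerance need not be assumed and the loss is $O(v^{-\alpha})$. For every non-integer $\alpha>0$ we exhibit such a system, with polyhedral measures of disturbance and performance, for which continuous finite-window controllers cannot improve this rate and linear controllers stay bounded away from the optimal gain.

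## 1 Introduction

A fractional-order difference weights the entire past of a signal, with weights that decay as a power of their age. This makes discrete-time fractional-order systems (FOSs) useful models of long-memory phenomena in physiology, materials and circuits. A digital controller, however, keeps only finitely many samples. This paper asks what that restriction costs when a persistent disturbance must be rejected.

The usual design method truncates the memory of the FOS [2]. Sopasakis and Sarimveis [3] treat the discarded tail as a disturbance and obtain sufficient stability conditions for a constrained predictive controller. Alessandretti, Pequito, Pappas and Aguiar [1] formulate the global problem with additive disturbances. Their main theorem states that a linear feedback designed for the truncated model gives an ultimate bound proportional to the disturbance, provided that a small-gain inequality holds. They note that their constants are conservative. In fact, their proof uses an invalid bound on the fractional coefficients, and Section 4 gives a counterexample to the statement in the arXiv version. Truncation has since been used for estimation [4] and finite-horizon steering [5]. For general convolution systems, stabilization by lumped controllers is classically obtained from coprime factorizations [6].

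The smallest possible ultimate bound is the subject of $\ell^1$-optimal control. For integer-order plants, nonlinear controllers can outperform linear ones [7]. Near-optimal static state feedback can be built from invariant sets [8,9], and partial information can be handled by set-valued observers [10]. These results concern plants with a finite-dimensional state. We know of no result that compares finite-window control of a FOS with the best peak-to-peak gain of all causal controllers.

We replace the main theorem of [1] by three results for the same class of systems.

1. The small-gain hypothesis is replaced by a necessary and sufficient condition for ultimate boundedness of state and input. The condition also covers systems that lose rank at the branch point $z=1$.
2. Under this condition, finite-window controllers approach the optimal gain of all noise-tolerant causal controllers, including nonlinear, time-varying and infinite-memory ones. We give explicit rates for the excess over any such controller and for the transient.
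3. For systems without rank loss and with a memoryless disturbance channel, our rate for the gain is optimal in the worst case among continuous finite-window controllers. Linear feedback does not suffice in general.

Section 2 states the control problems, Section 3 presents the results, and Section 4 discusses examples. The proofs are collected in the Appendix.

**Notation.** We write $\mathbb N=\{0,1,\dots\}$ and $\mathbb D=\{z\in\mathbb C:|z|\le1\}$. Norms on finite-dimensional spaces are arbitrary but fixed, and matrices carry the induced norms. Signals vanish at negative times and are identified with their series $\sum_k f(k)z^k$, so products are convolutions. We set $\|f\|_\infty=\sup_k\|f(k)\|$. A matrix series $F$ has coefficients $F_j$, norm $\|F\|_1=\sum_j\|F_j\|$, and truncations $F^{[v]}=\sum_{j\le v}F_jz^j$. A map $\kappa$ is *homogeneous* if $\kappa(\lambda\xi)=\lambda\kappa(\xi)$ for $\lambda\ge0$. A class-$\mathcal K$ function is continuous, strictly increasing and zero at zero. The symbol $\dagger$ denotes the Moore–Penrose inverse.

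## 2 Control problem formulation

### 2.1 Discrete-time fractional-order systems

For real $a$, write $(1-z)^a=\sum_jc_j^az^j$, using the principal branch. The Grünwald–Letnikov difference is $\Delta^af(k)=\sum_jc_j^af(k-j)$. For $a\in\mathbb N$, only finitely many coefficients are nonzero. Otherwise all of them are nonzero, they have constant sign for $j>a$, and

$$c_j^a\sim j^{-1-a}/\Gamma(-a),\qquad j\to\infty. \tag{1}$$

As in [1], the plant is

$$\sum_iA_i\Delta^{a_i}x(k+1)=\sum_iB_i\Delta^{b_i}u(k)+\sum_iG_i\Delta^{g_i}w(k),\qquad x(0)=x_0, \tag{2}$$

for $k\in\mathbb N$. The sums are finite, the matrices are real, and the orders are nonnegative. Here $x(k)\in\mathbb R^n$ is the state, $u(k)\in\mathbb R^m$ is the input, and $w$ is a disturbance with $b_w:=\|w\|_\infty<\infty$. Put $y=(x,u)$.

We also allow sensor and actuator noise $\nu$, with $b_\nu:=\|\nu\|_\infty<\infty$. The controller reads $\hat x$ and commands $\hat u$, where $\hat y=(\hat x,\hat u)=y+\nu$. The setting of [1] is $\nu=0$.

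### 2.2 Control objectives

**Definition 1 (Controllers).** A *causal controller* is a law $\hat u(k)=\kappa_k(\hat x(0),\dots,\hat x(k))$ with arbitrary maps $\kappa_k$. Following [1], a *finite-dimensional controller with window $v$* is a law

$$\hat u(k)=\kappa(\xi(k)),\qquad \xi(k)=\big(\hat x(k),\hat y(k-1),\dots,\hat y(k-v)\big). \tag{3}$$

**Problem 1 (Convergence).** Find a controller such that, for $\nu=0$, every $x_0$ and every bounded $w$,

$$\|y(k)\|\le\beta(\|x_0\|,k)+\chi(b_w),\qquad k\in\mathbb N,$$

where $\beta(r,k)\to0$ as $k\to\infty$ and $\chi$ is of class $\mathcal K$.

This is the convergence problem of [1] with the bound imposed on the input as well as the state. The argument in [1] also aims at bounding both.

To compare solutions, fix a seminorm $Z$ on $\mathbb R^{n+m}$. The choice made in [1] is $Z(y)=\|x\|$.

**Definition 2 (Gain).** A causal controller *has gain $\gamma\ge0$ with constant $c$* if, for $x_0=0$ and all bounded $w$ and $\nu$,

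$$Z(y(k))\le\gamma b_w+cb_\nu,\qquad \|y(k)\|\le c(b_w+b_\nu),\qquad k\in\mathbb N. \tag{4}$$

Let $\gamma^*$ be the infimum of the gains of all causal controllers. Let $\gamma_v\ge\gamma^*$ be the infimum over the globally Lipschitz controllers (3) that solve Problem 1.

**Problem 2 (Near-optimal gain).** Decide whether $\gamma_v\to\gamma^*$, and determine how the loss depends on $v$.

## 3 Main contribution

We first rewrite the plant. Let $s=1-z$ and

$$A(z)=\sum_iA_is^{a_i},\quad B(z)=\sum_iB_is^{b_i},\quad G(z)=\sum_iG_is^{g_i},\quad M(z)=[\,A(z)\;\;{-zB(z)}\,].$$

Then (2) reads $My=zGw+A(0)x_0$. Our only standing assumption is the well-posedness assumption of [1].

**Assumption 1.** The matrix $A(0)=\sum_iA_i$ is nonsingular.

A *generalized polynomial* is a finite sum of real matrices times real powers of $s$. Its *exponents* are the powers that have nonzero coefficients.

**Lemma 1 (Reduced model).** *Under Assumption 1 there is a square generalized polynomial $T$, invertible on $\mathbb D\setminus\{1\}$, such that $\tilde M=TM$ has only nonnegative exponents, $\operatorname{rank}\tilde M(1)=n$, and $\tilde M(0)=[\,I\;\;0\,]$. If $\operatorname{rank}M(1)=n$, we take $T=A(0)^{-1}$.*

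The proof constructs $T$ in $n$ elimination steps. With $\tilde G=zTG$, the plant is equivalent to

$$\tilde M\hat y=\tilde Gw+f+\tilde M\nu,\qquad f=TA(0)x_0. \tag{5}$$

**Theorem 1 (Solvability).** *Under Assumption 1, the following are equivalent.*

*(a) Some causal controller solves Problem 1.*

*(b) Some linear finite-dimensional controller solves Problem 1.*

*(c) The matrix $M(z)$ has rank $n$ on $\mathbb D\setminus\{1\}$ and, as $r\uparrow1$,*

$$(1-r)\|M(r)^\dagger\|\to0,\qquad \|M(r)^\dagger G(r)\|=O(1). \tag{6}$$

*Moreover, (6) holds exactly when all exponents of $T$ exceed $-1$ and all exponents of $\tilde G$ are nonnegative.*

If $\operatorname{rank}M(1)=n$, then (6) is automatic. In that case the implication from (c) to (b) is a form of the classical coprime-factorization argument (compare [6]). Theorem 1 adds the systems with rank loss at $z=1$, together with necessity against arbitrary controllers.

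Suppose that (c) holds. Fix a non-integer $\alpha>0$ that does not exceed any non-integer exponent of $\tilde M$ or $\tilde G$. Let $\sigma>-1$ be the minimum of $\alpha$ and the non-integer exponents of $T$. If $\operatorname{rank}M(1)=n$, then $\sigma=\alpha$, and $\alpha$ can be the smallest non-integer order in (2).

From now on, $C$ and $v_0$ denote constants that depend only on the system, the norms, $Z$, $\alpha$ and $c$. Constants $C_v$ may also depend on $v$ and on the controller being approximated. The next theorem is our main result.

**Theorem 2 (Near-optimal gain).** *Let Assumption 1 and condition (c) hold, and suppose that some causal controller has gain $\gamma$ with constant $c$. Then, for every $v\ge v_0$, there is a globally Lipschitz, homogeneous controller (3) such that*

$$\begin{aligned}
Z(y(k))&\le\big(\gamma+Cv^{-\min(\alpha,1)}\big)b_w+C_v\big(b_\nu+\|x_0\|(1+k)^{-1-\sigma}\big),\\
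\|y(k)\|&\le Cb_w+C_v\big(b_\nu+\|x_0\|(1+k)^{-1-\sigma}\big)
\end{aligned} \tag{7}$$

*for all $x_0$, all bounded $w$ and $\nu$, and all $k$. Furthermore, under Assumption 1 and (c), $\gamma^*$ is finite and $\gamma_v\to\gamma^*$.*

The controller is time-invariant and does not use the value of $b_w$. The disturbance need not be recoverable from the measurements.

When the disturbance enters without memory, we can compare against a larger class of controllers and obtain a better rate for $\alpha>1$.

**Theorem 3 (Memoryless disturbance channel).** *Let Assumption 1 hold, let $\operatorname{rank}M(z)=n$ on all of $\mathbb D$, and let $G(z)$ be constant. Suppose that, for a single level $b>0$, some causal controller achieves*

$$Z(y(k))\le\gamma b,\qquad\|y(k)\|\le cb,\qquad k\in\mathbb N,$$

*whenever $x_0=0$, $\nu=0$ and $b_w\le b$. Then, for every $v\ge v_0$, a continuous, homogeneous, piecewise linear controller (3) satisfies (7) with $v^{-\alpha}$ in place of $v^{-\min(\alpha,1)}$.*

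*If in addition $Z$ is a norm, or if $Z(y)=\|x\|$ and $B(z)$ is constant with full column rank, then $\gamma_v-\gamma^*=O(v^{-\alpha})$.*

For these systems, therefore, no causal controller that keeps $y$ uniformly bounded can guarantee a bound below $\gamma^*b$, even if it is tuned to the level $b$ and is free of noise.

Since (3) feeds back past inputs, one might hope to store old information in those inputs and beat the power law. The next result shows that continuous controllers cannot do so in general.

**Theorem 4 (Sharpness).** *For every non-integer $a>0$, the system (8) below, with the disturbance norm and seminorm (9), satisfies the hypotheses of the first part of Theorem 3 with $\alpha=a$. Its optimal gain is $\gamma^*=2$, and this gain is attained. There are constants $\varepsilon_0,c_0>0$ with the following property. Suppose that a controller achieves $Z(y(k))\le2+\varepsilon$ for all $k$ whenever $x_0=0$, $\nu=0$ and $b_w\le1$.*

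*(i) If the controller is linear, possibly time-varying and with unbounded memory, then $\varepsilon\ge\varepsilon_0$.*

*(ii) If $u(k)=\kappa_k(\xi(k))$ with continuous maps $\kappa_k$ and window $v\ge a$, then $\varepsilon\ge c_0v^{-a}$.*

*In particular, $\gamma_v-\gamma^*=\Theta(v^{-a})$ for this system.*

Thus the gain exponent in Theorem 3 is optimal for every $\alpha$, and the one in Theorem 2 is optimal for $\alpha<1$. Part (ii) concerns window controllers and does not cover controllers with additional internal states.

**Corollary 1 (Tracking).** *Let $y_r=(x_r,u_r)$ solve (2) with $w=0$, and let $\xi_r$ be its window. For any $\kappa$ given by Theorem 2 or 3, the law $\hat u(k)=u_r(k)+\kappa(\xi(k)-\xi_r(k))$ gives the corresponding estimates for $y-y_r$, with $x_0-x_r(0)$ in place of $x_0$.*

This holds because $y-y_r$ again satisfies (2).

## 4 Illustrative examples

**A counterexample to the small-gain criterion of [1].** The proof in [1] uses $|c_j^a|\le a^j/j!$, which contradicts (1). For instance, $|c_3^{1/2}|=1/16>1/48$. Consider

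$$\Delta^{1/2}x(k+1)=0\cdot u(k)+w(k).$$

In the notation of [1], take $v=1$, $K_v=0$, $Q=I_2$ and $\theta=\hat\theta=c_\rho=1/2$. Then $A_K=\operatorname{diag}(1/2,0)$, $P=\operatorname{diag}(4/3,1)$, $c_2=20/9$ and $\hat c_4=3/8$. Hence

$$c_\Psi\Psi(1)=\sqrt{320/27}\,\big(e^{1/2}-3/2\big)<0.52,$$

and all hypotheses of the main theorem of [1] hold. Yet $x_0=0$ and $w\equiv1$ give $x(k)\sim2\sqrt{k/\pi}$. Theorem 1 rejects this system, since $\|M(r)^\dagger G(r)\|=(1-r)^{-1/2}$.

**The system simulated in [1].** Here $G=I_2$ and

$$M(z)=\begin{bmatrix}s^{1.7}&s^{1.7}-1&0\\0&s^{1.7}&-z\end{bmatrix},$$

which has rank two on $\mathbb D$. For $Z(y)=\|x\|$, Theorem 3 gives $\gamma_v-\gamma^*=O(v^{-1.7})$, with transients of order at most $k^{-2.7}$.

**Rank loss at the branch point.** For

$$2\Delta^{3/2}x(k+1)-\Delta^{1/2}x(k+1)=\Delta^{1/2}u(k)+\Delta^gw(k),$$

we have $M=s^{1/2}[\,1-2z\;\;{-z}\,]$, so $M(1)=0$. Taking $T=s^{-1/2}$ shows that Problem 1 is solvable exactly when $g\ge1/2$. The feedback $u=-2x$ then solves it.

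**The system of Theorem 4.** Let $\theta=(2\sum_{j\ge1}|c_j^a|)^{-1}$ and

$$h(k)=\theta\big(\Delta^ax_1(k+1)-x_1(k+1)\big)=\theta\sum_{j\ge1}c_j^ax_1(k+1-j).$$

With a scalar input, define

$$\begin{aligned}
x_1(k+1)&=w_1(k),&x_3(k+1)&=u(k)+h(k)+w_3(k),&x_5(k+1)&=x_1(k),\\
x_2(k+1)&=w_2(k),&x_4(k+1)&=u(k)-h(k)+w_4(k),&x_6(k+1)&=x_2(k).
\end{aligned} \tag{8}$$

Since $x_i(k)=x_i(k+1)-\Delta^1x_i(k+1)$, this is a system (2) with orders $0$, $1$ and $a$. We use

$$\|w\|=\max\{|w_1|+|w_2|,|w_3|,|w_4|\},\qquad Z(y)=\max\{|x_3|+|x_5|,\,|x_4|+|x_6|\}. \tag{9}$$

At disturbance level one, a near-optimal input must be close to $-h$ when $(x_1,x_2)=(1,0)$ and close to $h$ when $(x_1,x_2)=(0,1)$. Somewhere between these points, a continuous controller returns the same input for two different histories. By repeatedly selecting such a point, the disturbance erases the controller's memory.

## 5 Conclusions

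For the FOS (2) with nonsingular leading coefficient, a finite window is no obstacle to solving Problem 1. When that problem is solvable, long windows also recover the optimal noise-tolerant gain. Without rank loss and with a memoryless disturbance channel, the worst-case loss of continuous window controllers relative to a given causal controller has exact order $v^{-\alpha}$. We have not determined whether this order persists for general disturbance channels when $\alpha>1$. We also give no bound on the cost of computing $\kappa$ or on the growth of $C_v$.

## A Appendix

We use Wiener's theorem in the following form [11]: finitely many absolutely summable power series without a common zero in $\mathbb D$ generate the unit ideal in the algebra of such series. In particular, a summable square matrix series that is invertible on $\mathbb D$ has a summable inverse.

Given $\alpha>0$, let $\mathcal A$ be the class of series with $\|F_j\|=O(j^{-1-\alpha})$. Part (ii) of the next lemma is a weighted Wiener lemma of a familiar kind [12].

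**Lemma 2.** *Let $F\in\mathcal A$, $0<p\le1+\alpha$, and $\rho(k)=(1+k/\tau)^{-p}$.*

*(i) For all sufficiently large $\tau$, every $W=b+b'\rho$ with $b,b'\ge0$ satisfies*

$$\sum_{j=0}^k\|F_j\|W(k-j)\le2\|F\|_1W(k),\qquad k\in\mathbb N.$$

*(ii) If $F$ is square and invertible on $\mathbb D$, then $F^{-1}\in\mathcal A$.*

*Proof.* (i) It suffices to treat $W=\rho$ and $F\ne0$. Choose $t\in(0,1)$ with $(1-t)^{-p}\le3/2$. For $j\le t(k+\tau)$ we have $\rho(k-j)\le\frac32\rho(k)$. The sum of the other terms, divided by $\rho(k)$, is at most a constant times

$$(k+\tau)^{-1-\alpha}\sum_{i=0}^k\Big(\frac{k+\tau}{i+\tau}\Big)^{p}\le\sum_{i\ge0}(i+\tau)^{-1-\alpha}.$$

This tends to zero as $\tau\to\infty$, uniformly in $k$.

(ii) Truncate the summable inverse of $F$ to a polynomial $P$ such that $E=I-PF$ has $\|E\|_1\le1/4$. Then $E\in\mathcal A$. Part (i) with $p=1+\alpha$ gives $\|(E^i)_k\|\le2^{-i}\rho(k)$ by induction on $i$. Hence $F^{-1}=(\sum_iE^i)P\in\mathcal A$. ∎

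The next lemma regularizes an arbitrary causal strategy. It combines dynamic programming with the partition-of-unity method for continuous selections [13].

**Lemma 3.** *Let $d=(d_0,\dots,d_{H-1})$ and $q=(q_0,\dots,q_{H-1})$ have finite-dimensional components. Let $\Phi(d,q)$ be globally Lipschitz, homogeneous and convex in $q$, with $\Phi(0,q)\ge0$. Suppose that some maps $q_j=q_j(d_0,\dots,d_j)$ achieve $\Phi\le0$ for all $d$. Then, for every $\epsilon>0$, there is a causal, globally Lipschitz, homogeneous map $Q$ with $\Phi(d,Q(d))\le\epsilon\|d\|_\infty$.*

*Proof.* Write $h_j=(d_0,q_0,\dots,q_{j-1},d_j)$. Starting from $I_{H-1}=\Phi$, define

$$J_j(h_j)=\inf_{q_j}I_j(h_j,q_j),\qquad I_{j-1}(h_{j-1},q_{j-1})=\sup_{d_j}J_j(h_j).$$

Let $\ell$ be a Lipschitz constant of $\Phi$. We have $\Phi\ge-\ell\|d\|_\infty$, so setting the future $d_i$ to zero shows that none of these functions takes the value $-\infty$. By backward induction, they are nonpositive along the histories generated by the given maps. In particular, $J_0\le0$.

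Suprema and infima preserve the Lipschitz inequality, so all these functions are finite and $\ell$-Lipschitz. They are homogeneous. They are also jointly convex in their $q$-arguments, because suprema and partial minimization preserve convexity.

Fix $\epsilon_j>0$. For each $h$ on the unit sphere, choose $q$ with $I_j(h,q)<J_j(h)+\epsilon_j$. The same $q$ works in a neighborhood of $h$. A finite subcover, a Lipschitz partition of unity and convexity give a Lipschitz map $S_j$ on the sphere that satisfies this inequality. Its homogeneous extension is globally Lipschitz and satisfies

$$I_j(h,S_j(h))\le J_j(h)+\epsilon_j\|h\|.$$

Define $Q$ recursively by $q_j=S_j(h_j)$. Since $J_{j+1}(h_{j+1})\le I_j(h_j,q_j)$, we obtain $\Phi\le\sum_j\epsilon_j\|h_j\|$. Moreover, $\|h_j\|\le\Lambda_j\|d\|_\infty$, where $\Lambda_j$ depends only on $S_0,\dots,S_{j-1}$. Choosing $\epsilon_j=\epsilon/(H\Lambda_j)$ successively proves the claim. ∎

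### A.1 Proof of Lemma 1

We modify the rows of $M$ one at a time. Suppose that the rows already treated form a block $P$ with nonnegative exponents and with $P(1)$ of full row rank. Initially $P$ is empty. Choose a column set $J$ such that $P_J(1)$ is invertible. Let $g$ be the next row, and put $\lambda=g_JP_J^{-1}$ for small $s>0$.

The rows of $P$ and $g$ are independent at $z=0$. One of their maximal minors is therefore a nonzero generalized polynomial, so they are also independent for small $s>0$. Thus $g-\lambda P$ is a nonzero generalized polynomial divided by $\det P_J$. It follows that, for some $t\ge0$,

$$g-\lambda P=s^t(\varphi+o(1)),\qquad\varphi\ne0,\quad\varphi_J=0.$$

Truncating the Neumann series of $P_J^{-1}$ about $P_J(1)$ gives a generalized polynomial $\lambda'$ with $\lambda'-\lambda=o(s^t)$. Replace $g$ by $s^{-t}(g-\lambda'P)$. This generalized polynomial tends to $\varphi$, so its exponents are nonnegative. Since $\varphi_J=0$, the vector $\varphi$ is independent of the rows of $P(1)$.

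Each step multiplies on the left by a triangular generalized polynomial with determinant $s^{-t}$. Let $T'$ be the product of the $n$ steps, and set $T=(T'(0)A(0))^{-1}T'$. ∎

### A.2 Proof of Theorem 1

For $r<1$ near $1$, both $M(r)$ and $\tilde M(r)$ have full row rank. Hence $M^\dagger=\tilde M^\dagger T$ and $T=\tilde MM^\dagger$, where $\tilde M$ and $\tilde M^\dagger$ are bounded near $1$. So (6) is equivalent to $(1-r)T(r)\to0$ together with $\tilde G(r)=O(1)$. These are the stated conditions on the exponents. Clearly (b) implies (a).

#### A.2.1 Necessity: (a) implies (c)

Take $w=0$. For each $x_0$, the closed loop has $y(k)\to0$. Its series $Y(z)$ therefore converges for $|z|<1$ and satisfies

$$M(z)Y(z)=A(0)x_0,\qquad (1-|z|)\|Y(z)\|\to0\quad\text{as }|z|\uparrow1.$$

Since $x_0$ is arbitrary, $M(z)$ has rank $n$ for $|z|<1$.

Suppose that $\eta^*M(z_0)=0$ with $|z_0|=1$ and $z_0\ne1$. As $M$ is analytic at $z_0$, we have $\eta^*M(rz_0)=O(1-r)$. Letting $r\uparrow1$ gives $\eta^*A(0)x_0=0$ for every $x_0$, so $\eta=0$.

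Next, $T(r)A(0)x_0=\tilde M(r)Y(r)$ gives $(1-r)T(r)\to0$. Finally, take $x_0=0$ and any constant disturbance $\bar w$. Then $y$ is bounded, and so is $\tilde G(r)\bar w=(1-r)\tilde M(r)Y(r)$.

#### A.2.2 Sufficiency: (c) implies (b)

By (c) and (1), we have $\tilde M,\tilde G\in\mathcal A$, the matrix $\tilde M$ has rank $n$ on all of $\mathbb D$, and

$$\|f(k)\|\le C\|x_0\|(1+k)^{-1-\sigma}. \tag{10}$$

Wiener's theorem gives summable series $\phi_J$ with $\sum_J\phi_J\det\tilde M_J=1$, where $J$ ranges over the sets of $n$ columns. Taking real parts of the coefficients makes them real. If $E_J$ selects the columns $J$, then $\sum_J\phi_JE_J\operatorname{adj}\tilde M_J$ is a summable right inverse of $\tilde M$.

Truncate this inverse to a polynomial $P$ with $\|I-\tilde MP\|_1<1$. Then $\tilde MP$ is invertible on $\mathbb D$, so $P$ has full column rank there. The Smith form of $P$ provides a real $m\times(n+m)$ polynomial matrix $K$, of full row rank everywhere, with $KP=0$.

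On $\mathbb D$ we have $\ker K(z)=\operatorname{range}P(z)$, and $\tilde M(z)$ is injective on this space. The stacked matrix below is therefore invertible on $\mathbb D$, and Lemma 2(ii) gives

$$\begin{bmatrix}\tilde M\\K\end{bmatrix}^{-1}=[\,R\;\;N\,]\in\mathcal A. \tag{11}$$

Since $\tilde M(0)=[\,I\;\;0\,]$, the input block of $K(0)$ is invertible. We normalize $K$ so that this block is the identity. Then $K\hat y=0$ is a linear controller of the form (3), and it yields $\hat y=R(\tilde Gw+f+\tilde M\nu)$. By (10) and Lemma 2(i), it solves Problem 1 and has a finite gain. In particular, $\gamma^*<\infty$. ∎

### A.3 Proof of Theorem 2

We first express the given controller in the coordinates (11), which play the role of a Youla parametrization [14]. We regularize it on a finite horizon and average it over starting times, in the manner of Fejér means. We then prove boundedness and estimate the gain.

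Let $L=\lfloor v/3\rfloor$, with $v\ge\deg K$ large, and put

$$\omega=L^{-\min(\alpha,1)},\qquad\psi(j)=\min\{\max(j,0)/L,\,1\},\qquad E=\tilde M-\tilde M^{[L]}.$$

Since $\alpha\ne1$,

$$\|E\|_1+\sum_i\psi(i)\big(\|R_i\|+\|N_i\|+\|\tilde G_i\|\big)\le C\omega. \tag{12}$$

#### A.3.1 A finite-horizon policy

Let $d$ be any sequence. Because $\tilde M(0)=[\,I\;\;0\,]$, the equation $\tilde M\hat y=d$ and the given controller determine $\hat y$ recursively. Thus $q=K\hat y$ is a causal function of $d$, and $\hat y=Rd+Nq$.

Suppose that $d=\tilde Gw+\delta$ with $w$ and $\delta$ bounded. By (5), this $\hat y$ is the closed-loop trajectory for $x_0=0$, disturbance $w$ and noise $\nu=R\delta$. So (4) gives a constant $c_1\le C$ with

$$Z\big((Rd+Nq)(j)\big)\le\gamma\|w\|_\infty+c_1\|\delta\|_\infty,\qquad\|q(j)\|\le c_1(\|w\|_\infty+\|\delta\|_\infty). \tag{13}$$

For sequences on $\{0,\dots,2L-1\}$, define

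$$\pi(d)=\inf\big\{\gamma\|w\|_\infty+c_1\|\delta\|_\infty:\ d=\tilde Gw+\delta\text{ on this horizon}\big\}.$$

This is a seminorm, and it is at most $c_1\|d\|_\infty$. Set

$$\Phi(d,q)=\max_{0\le j<2L}\max\Big\{Z\big((Rd+Nq)(j)\big)-\pi(d),\ \|q(j)\|-c_1\|d\|_\infty\Big\}.$$

Apply (13) to each decomposition of $d$, with $w$ and $\delta$ extended by zero. By causality, the given controller achieves $\Phi\le0$. Lemma 3 with $\epsilon=\omega\le1$ now gives a causal, Lipschitz, homogeneous map $Q$ with

$$Z\big((Rd+NQ(d))(j)\big)\le\pi(d)+\omega\|d\|_\infty,\qquad\|Q(d)(j)\|\le(c_1+1)\max_{i\le j}\|d(i)\|. \tag{14}$$

For the second bound we used causality to set the entries of $d$ after time $j$ to zero. The Lipschitz constant of $Q$ does not enter any estimate below.

#### A.3.2 The controller

For a signal $e$ and $t\in\mathbb Z$, write $e_t(j)=\psi(j)e(t+j)$ for $0\le j<2L$. The controller is

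$$K\hat y=q,\qquad e=\tilde M^{[L]}\hat y,\qquad q(k)=\frac1L\sum_{j=L}^{2L-1}Q(e_{k-j})(j). \tag{15}$$

By causality, $q(k)$ depends only on $e(k-2L+1),\dots,e(k)$. Also, $e(k)$ does not involve $\hat u(k)$. Hence (15) is a time-invariant, Lipschitz, homogeneous controller with window $v$. The formula for $q(k)$ gives zero for $k<0$.

#### A.3.3 Ultimate boundedness

Take $\rho$ as in Lemma 2 with $p=1+\sigma$, and put

$$\mu(k)=b_\nu+\|x_0\|\rho(k),\qquad W(k)=b_w+\mu(k).$$

Choose $\tau\ge1$, depending on $L$, so large that Lemma 2(i) applies to $R$, $N$, $E$ and the scalar kernel $\psi(i)(\|R_i\|+\|N_i\|)$. We also require

$$\rho(i)\le2\rho(k)\quad\text{whenever }i\ge\max(0,k-2L). \tag{16}$$

If $W\equiv0$, all signals vanish. Otherwise $W>0$ everywhere.

By (5) and (10), the signal $d=\tilde M\hat y$ satisfies $\|d(k)\|\le CW(k)$. Fix $k_1$ and let $\Lambda=\max_{k\le k_1}\|\hat y(k)\|/W(k)$. From $e=d-E\hat y$, Lemma 2(i), (12), (14) and (16),

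$$\|e(k)\|+\|q(k)\|\le C(1+\omega\Lambda)W(k),\qquad k\le k_1.$$

Since $\hat y=Rd+Nq$, it follows that $\Lambda\le C(1+\omega\Lambda)$. This constant does not depend on $L$, $\tau$ or $k_1$. For large $L$ we have $C\omega\le1/2$, and therefore

$$\|\hat y(k)\|+\|e(k)\|\le CW(k),\qquad k\in\mathbb N. \tag{17}$$

#### A.3.4 The gain

Write $e=\tilde Gw+\delta$ with $\delta=f+\tilde M\nu-E\hat y$. By (17), $\|\delta(k)\|\le C(\mu(k)+\omega W(k))$.

Fix $k$, and let $t=k-j$ with $L\le j<2L$. For $0\le i<2L$,

$$e_t(i)=(\tilde Gw_t)(i)+\delta_t(i)+\sum_{l\ge0}\big(\psi(i)-\psi(i-l)\big)\tilde G_l\,w(t+i-l).$$

Since $|\psi(i)-\psi(i-l)|\le\psi(l)$, the last sum has norm at most $C\omega b_w$. Together with $\|w_t\|_\infty\le b_w$, (16) and (17), this gives

$$\pi(e_t)+\omega\|e_t\|_\infty\le\gamma b_w+C(\mu(k)+\omega W(k)).$$

By (14) and the convexity of $Z$, the same right-hand side bounds $Z(\bar y)$, where

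$$\bar y=\frac1L\sum_{j=L}^{2L-1}\big(Re_{k-j}+NQ(e_{k-j})\big)(j).$$

It remains to compare $\bar y$ with $\hat y(k)=(Re+Nq+RE\hat y)(k)$. The term $(RE\hat y)(k)$ has norm at most $C\omega W(k)$. The other terms containing $R$ differ by

$$\sum_iR_i\,e(k-i)\Big[1-\frac1L\sum_{j=L}^{2L-1}\psi(j-i)\Big],$$

and the bracket lies in $[0,\psi(i)]$. The terms containing $N$ differ by

$$\sum_i\frac{N_i}{L}\Big[\sum_{j=L+i}^{2L-1+i}Q(e_{k-j})(j-i)-\sum_{j=L}^{2L-1}Q(e_{k-j})(j-i)\Big],$$

where outputs of $Q$ at negative indices are zero. After cancellation, at most $2L\psi(i)$ summands remain in this bracket. By (14), (16) and (17), each has norm at most $CW(k-i)$ if $i\le k$, and each vanishes if $i>k$. Lemma 2(i) and (12) then give

$$\|\hat y(k)-\bar y\|\le C\omega W(k)+C\sum_{i=0}^k\psi(i)(\|R_i\|+\|N_i\|)W(k-i)\le C\omega W(k).$$

Thus $Z(\hat y(k))\le(\gamma+C\omega)b_w+C\mu(k)$. Combining this with (17), $y=\hat y-\nu$ and $\rho(k)\le\tau^{1+\sigma}(1+k)^{-1-\sigma}$ proves (7). Applying the result to each $\gamma>\gamma^*$ shows that $\gamma_v\to\gamma^*$. ∎

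### A.4 Proof of Theorem 3

We transfer the trajectories of the given controller to the truncated model. We then use the invariant-set method of [8,9], with the vertex interpolation of [15], and return to the FOS.

Here $f=x_0$ is supported at time zero, and $\tilde G=z\tilde G_1$. Put $E=\tilde M-\tilde M^{[v]}$. Choose $\epsilon=Cv^{-\alpha}>0$ with $\|E\|_1\le\epsilon$, and let $\eta=4(c+1)\epsilon$. In terms of the window, the truncated model is

$$\xi^+=\tilde A_v\xi+\tilde B_vu+D_v(\tilde G_1w+\delta), \tag{18}$$

where $D_v$ inserts a vector into the first block. Call $(w,\delta)$ *admissible* if $\|w(k)\|\le1$ and $\|\delta(k)\|\le\eta$ for all $k$.

#### A.4.1 A contractive polytope

For large $v$, a Neumann series shows that the stacked matrix in (11) keeps a summable inverse when $\tilde M$ is replaced by $\tilde M^{[v]}$. Hence there is $R'$ with $\tilde M^{[v]}R'=I$ and $\|R'\|_1\le C$.

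For $\|w\|_\infty\le1$, let $y^w$ be the response of the given closed loop to $bw$, divided by $b$. For admissible $(w,\delta)$, define

$$y=y^w+R'(z\delta+Ey^w).$$

Then $\tilde M^{[v]}y=z(\tilde G_1w+\delta)$, so $y$ is a trajectory of (18) from $\xi(0)=0$. Moreover, $\|y-y^w\|_\infty\le Cv^{-\alpha}$, and $y(k)$ depends only on disturbances before time $k$.

Let $\Omega_1$ be the closed convex hull of all pairs $\pm(\xi(k),u(k))$ on these trajectories, and let $\Pi(\xi,u)=\xi$. The set $\Omega_1$ is compact and contains zero. Every admissible successor of a pair in $\Omega_1$ lies in $\Pi\Omega_1$. For a visited pair this holds because the disturbance at time $k$ is still free. The property passes to negatives, convex combinations and limits.

The law $Ky=0$ is a feedback $u=K_v\xi$ for (18). It stabilizes (18), because the polynomial matrix obtained by stacking $\tilde M^{[v]}$ and $K$ is invertible on $\mathbb D$. Choose a norm $\|\cdot\|_0$ in which $\tilde A_v+\tilde B_vK_v$ has norm at most $\lambda_0<1$. Scale it so that the current component $y=(x,u)$ has norm at most $v^{-\alpha}$ on

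$$\Omega_0=\{(\xi,K_v\xi):\|\xi\|_0\le1\}.$$

For large $v$, every pair in $\Omega=\Omega_1+\Omega_0$ satisfies

$$Z(y)\le\gamma+Cv^{-\alpha},\qquad\|y\|\le c+1. \tag{19}$$

Its admissible successors lie in $\mathcal S=\Pi\Omega_1+\lambda_0\Pi\Omega_0$. This compact set contains zero and lies in the interior of $\Pi\Omega$. Choose a polytope $\mathcal P\subset\Pi\Omega$ whose interior contains $\mathcal S$. Then $\mathcal S\subset\lambda\mathcal P$ for some $\lambda<1$.

Let $V$ be the gauge of $\mathcal P$. At each vertex $\xi$ of $\mathcal P$, choose $\kappa(\xi)$ with $(\xi,\kappa(\xi))\in\Omega$. Triangulate the boundary of $\mathcal P$ using its vertices, and extend $\kappa$ linearly on each resulting cone. This map is continuous, homogeneous and piecewise linear, and $(\xi,\kappa(\xi))\in V(\xi)\Omega$. Since $\Omega$ is convex and contains zero, scaling gives, for arbitrary $w$ and $\delta$,

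$$V(\xi^+)\le\lambda\max\{V(\xi),\|w\|,\|\delta\|/\eta\}. \tag{20}$$

#### A.4.2 Convergence for the FOS

Apply $\kappa$ to the FOS. By (5), the measured window obeys (18) with input $\hat u$ and $\delta(k)=(\tilde M\nu-E\hat y)(k+1)$. Let

$$W(k)=b_w+C_v\big(b_\nu+\|x_0\|\rho(k)\big),$$

with $p=1+\alpha$. Take $C_v$ so large that $V(\xi(0))\le W(0)$ and $C_v\ge2\|\tilde M\|_1/\eta$. Take $\tau$ so large that Lemma 2(i) applies to $E$ and that $\lambda\rho(k)\le\rho(k+1)$ for all $k$.

Suppose that $V(\xi(i))\le W(i)$ for $i\le k$. By (19), $\|\hat y(i)\|\le(c+1)W(i)$ for these $i$. Since $E_0=0$,

$$\|\delta(k)\|\le\|\tilde M\|_1b_\nu+2(c+1)\epsilon W(k+1)\le\eta W(k).$$

Then (20) gives $V(\xi(k+1))\le\lambda W(k)\le W(k+1)$. By induction, $V(\xi(k))\le W(k)$ for all $k$. The claimed estimates follow from (19) and $y=\hat y-\nu$.

For the last assertion, take any $\gamma\in(\gamma^*,\gamma^*+1]$ and a controller with that gain. If $Z$ is a norm, the hypothesis of the theorem holds with a constant $c$ independent of $\gamma$. The same is true in the second case, because $Bu(k)=(Ax)(k+1)-Gw(k)$. Thus $C$ and $v_0$ do not depend on $\gamma$, and we let $\gamma\downarrow\gamma^*$. ∎

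### A.5 Proof of Theorem 4

For (8), the matrix $A(z)$ is triangular with unit diagonal and $G$ is constant. The structural hypotheses of Theorem 3 therefore hold.

The values $w_3(k),w_4(k)\in[-1,1]$ can be chosen after $u(k)$. Hence a controller as in the statement satisfies, along every trajectory with $x_0=0$, $\nu=0$ and $b_w\le1$,

$$|u(k)+h(k)|+|x_1(k)|\le1+\varepsilon,\qquad|u(k)-h(k)|+|x_2(k)|\le1+\varepsilon. \tag{21}$$

#### A.5.1 The optimal gain

Taking $x_1(k)=1$ in (21) gives $\gamma^*\ge2$. Conversely, for $x_0=0$ we have $|h|\le b_w/2$ and $|x_1|+|x_2|\le b_w$. Let $u$ be $\operatorname{sgn}(h)$ times the projection of $(|x_2|-|x_1|)/2$ onto $[-|h|,|h|]$. Then

$$\max\{|u+h|+|x_1|,\ |u-h|+|x_2|\}\le\max\Big\{|x_1|,\ |x_2|,\ |h|+\frac{|x_1|+|x_2|}2\Big\}\le b_w,$$

so $Z(y)\le2b_w$. This causal law is Lipschitz in $(h,x_1,x_2)$, and these signals do not depend on $u$. Noise therefore changes the applied input by $O(b_\nu)$. The controller has gain $2$ in the sense of Definition 2.

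#### A.5.2 Linear controllers

Let $w^0$, $w^1$ and $w^2$ be the disturbances whose only nonzero entries are $w_1(0)=1$, $w_1(1)=1$ and $w_2(1)=1$, respectively. Let $u_0$ and $h_0=\theta c_2^a$ be the values of $u(2)$ and $h(2)$ under $w^0$.

Apply (21) at time $2$ to $w^1+w^0$ and to $w^1-w^0$. By linearity, $|u_0+h_0|\le\varepsilon$. The pair $w^2\pm w^0$ likewise gives $|u_0-h_0|\le\varepsilon$. Hence $\varepsilon\ge\theta|c_2^a|=:\varepsilon_0>0$.

#### A.5.3 Continuous window controllers

We construct two trajectories, labeled $+$ and $-$. Use $w_1$ and $w_2$ to set $(x_1,x_2)^\pm(k)=(\pm1,0)$ for $1\le k\le v$, and $(0,0)$ for $v<k<2v$. From time $2v$ on, both trajectories receive the same values $(x_1,x_2)(k)=(t_k,1-t_k)$, with $t_k\in[0,1]$ to be chosen. Set $w_3(k)=w_4(k)=0$ for $k<2v$.

For $2v\le k\le3v+1$, the difference

$$D(k)=h^+(k)-h^-(k)=2\theta\sum_{i=1}^vc^a_{k+1-i}$$

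does not depend on the choices $t_j$. Its coefficients have indices in $[v+1,3v+1]$, so they share one sign. By (1) and the choice of $\theta$, there is $c_0>0$, depending only on $a$, with

$$2c_0v^{-a}\le|D(k)|\le1.$$

Suppose that $\varepsilon<c_0v^{-a}$. For $k=2v,\dots,3v$ in turn, fix everything chosen so far and regard $u^+(k)-u^-(k)$ as a continuous function of $t_k$. By (21), this function is within $2\varepsilon$ of $-D(k)$ at $t_k=1$, and within $2\varepsilon$ of $D(k)$ at $t_k=0$. It changes sign, so some $t_k$ gives $u^+(k)=u^-(k)$.

Fix this $t_k$ and apply the admissible values

$$w_3^\pm(k)=\mp D(k)/2,\qquad w_4^\pm(k)=\pm D(k)/2.$$

By (8), $x^+(k+1)=x^-(k+1)$ for any common choice of $t_{k+1}$.

After these steps, $y^+(k)=y^-(k)$ for $2v+1\le k\le3v$. Take $t_{3v+1}=1$. The two windows at time $3v+1$ coincide, so the two inputs coincide. Then (21) gives $|D(3v+1)|\le2\varepsilon$, a contradiction. This proves (ii). Theorem 3 with $\gamma=2$ supplies the matching upper bound on $\gamma_v$. ∎
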